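\documentclass[a4paper, oneside, 11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}\medskip}

\begin{document}

\title{Constrained scalar stochastic LQ control on infinite time horizon with regime switching and without stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We solve the infinite horizon stochastic linear-quadratic (LQ) problem with scalar state, regime switching, random coefficients and a cone constraint on the control, assuming neither stability nor stabilizability. Two cases are treated. In the first, the state weight is nonnegative, the control weight is uniformly positive, and the coefficients are only locally bounded. In the second, the coefficients are bounded, and the weights may be singular or indefinite provided that a compensator makes the running cost coercive. In both cases the extended stochastic Riccati equations (ESREs) have minimal solutions, which may take the value $+\infty$ and may explode at random times. These solutions give the value at every initial state. Whenever the value is finite an optimal control exists, all optimal controls are of feedback form, and an optimal state started away from zero reaches zero exactly at the explosion time. For coefficients that are bounded on finite intervals, we also prove uniqueness for the ESREs, by a pure BSDE argument, under a sharp integral condition linking the growth of the solution to a lower bound on the running cost. The results are applied to a wealth tracking problem.

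\section{Introduction}
The Riccati equation of a stochastic LQ problem with random coefficients is a backward stochastic differential equation (BSDE). On a finite horizon its study goes back to Bismut \cite{Bi}, and Tang \cite{Ta} established its solvability for uniformly positive control weights. For a scalar state and controls confined to a cone, Hu and Zhou \cite{HZ} replaced it by a pair of extended stochastic Riccati equations (ESREs), one for each sign of the state. Hu, Shi and Xu \cite{HSX1} added regime switching, which turns each ESRE into a system.

On an infinite horizon the cost may be infinite, and this is usually excluded by a hypothesis. For constant coefficients, stabilizability is studied by Sun and Yong \cite{SY} and, under a cone constraint, by Chen and Zhou \cite{CZ}. For random coefficients, Guatteri and Tessitore \cite{GT} and Guatteri and Masiero \cite{GM} obtained a minimal Riccati solution when the optimal conditional cost from each starting time has a deterministic bound. Lin and Touzi \cite{LT} recently proved uniqueness of the bounded solution when this bound is uniform in time and the state weight is uniformly positive. These three papers allow a vector state, but have no constraint and no switching. Pu and Zhang \cite{PZ} treated a cone constraint without switching.

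The work closest to ours is Hu, Shi and Xu \cite{HSX}. They solved the scalar problem with a cone constraint, switching and bounded random coefficients, for standard and for singular weights, under the condition
\begin{equation}\label{diss}
2A(t,i)+C(t,i)'C(t,i)\le-\rho<0\quad\mbox{for all }(t,\omega,i).
\end{equation}
This requires the uncontrolled state to decay at all times and in all regimes. They derived uniqueness for the ESREs from the control problem, and asked for a proof by a pure BSDE method.

In this paper we remove \eqref{diss} and put no stabilizability condition in its place. A new phenomenon then appears: the problem can be solvable although the ESREs have no real-valued nonnegative solution on $[0,\infty)$, even for bounded coefficients and unit weights (Remark \ref{exexpl}). We therefore allow solutions to explode. Exploding BSDEs are known from problems with terminal or state constraints; see Popier \cite{Po}, Ankirchner, Jeanblanc and Kruse \cite{AJK}, Bank and Vo\ss{} \cite{BV}, Ackermann et al.\ \cite{AKPP}, and Lise and Touzi \cite{LiT}. There the singularity is imposed through a terminal condition. Here its location is unknown and may depend on the regime, and no a priori bound on the solution is available.

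Our contributions are the following. Firstly, each ESRE has a minimal generalized solution (Theorem \ref{existence}). This holds for standard weights with locally bounded coefficients, for example arbitrary continuous adapted ones. It also holds for bounded coefficients when a compensator makes the running cost coercive, a case which contains the singular case of \cite{HSX} as well as indefinite problems. Secondly, in both cases the LQ problem is solvable at a nonzero initial state if and only if the relevant minimal solution is finite there, and we describe all optimal controls (Theorem \ref{optimal}). Thirdly, for coefficients bounded on finite intervals, a comparison argument gives uniqueness in a sharp growth class (Theorem \ref{unique}). This answers the question in \cite{HSX}. We also show that the uniqueness statement of \cite{HSX} in the singular case must be restricted to uniformly positive solutions (Remark \ref{exsing}).

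Several tools are borrowed. Approximation by finite horizons is used in \cite{GT,GM,HSX}. Compensators come from Yu \cite{Yu} and, with switching, from Li, Wei and Zheng \cite{LWZ}. The stability argument is Kobylanski's \cite{Ko}. Briand and Hu combined it with localization \cite{BH1}, and used convexity of the generator to compare quadratic BSDEs \cite{BH2}. To localize without an a priori bound, we apply Meyer's theorem on increasing sequences of supermartingales \cite{DM} to a bounded transform of the approximations.

Section 2 formulates the problem, and Section 3 defines generalized solutions of the ESREs. Section 4 solves the ESREs and the LQ problem. Section 5 deals with uniqueness, and Section 6 with a tracking problem. Section 7 concludes.

\section{Problem formulation}
On a complete probability space, let $W$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent right-continuous Markov chain on $\cM=\{1,\ldots,\ell\}$ with generator $(q_{ij})$. The augmented filtrations of $(W,\alpha)$ and of $W$ are $\cF$ and $\cF^W$.

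\subsection*{Notation}
A prime denotes transposition. We write $L^2_\cF$ for the space of $\cF$-predictable processes $\phi$ with $\E\int_0^\infty|\phi|^2dt<\infty$. We use the conventions $0\cdot\infty=0$ and $\inf\emptyset=+\infty$. The letter $K$ denotes a positive deterministic constant that may change from one estimate to the next. Conditions on coefficients hold $dt\otimes d\mathbb P$-a.e.\ and for every regime. The arguments $t,\omega,i$ are often omitted.

\medskip
The state is real-valued and satisfies
\begin{equation}\label{state}
\begin{cases}
dX=[A(t,\alpha_t)X+B(t,\alpha_t)'u]\,dt+[C(t,\alpha_t)X+D(t,\alpha_t)u]'dW,\\
X(0)=x,\quad\alpha_0=i_0.
\end{cases}
\end{equation}
The cost is
\[
J(x,i_0,u)=\E\int_0^\infty L(t,\alpha_t,X(t),u(t))\,dt,\qquad L(t,i,x,u)=Q(t,i)x^2+u'R(t,i)u.
\]
For each $i$, the coefficients $A,B,C,D,Q,R$ are $\cF^W$-predictable, with values in $\R$, $\R^m$, $\R^n$, $\R^{n\times m}$, $\R$ and the symmetric $m\times m$ matrices, respectively. They are called \emph{locally bounded} if there are $\cF^W$-stopping times $S_N\le N$ with $S_N\uparrow\infty$ such that they have a deterministic bound on each $[0,S_N]$. If they are bounded on every finite interval, we take $S_N=N$.

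Fix a nonempty closed cone $\Gamma\subset\R^m$, not necessarily convex. A \emph{control} is a $\Gamma$-valued element of $L^2_\cF$. For locally bounded coefficients and any control, \eqref{state} has a unique solution, and $\E\sup_{t\le S_N}X(t)^2<\infty$ for all $N$.

We work under one of the two assumptions below. In each, $\delta>0$ is a constant.

\begin{assumption}[Standard case]\label{A1}
The coefficients are locally bounded, $Q\ge0$, and $u'Ru\ge\delta|u|^2$ for $u\in\Gamma$.
\end{assumption}

\begin{assumption}[Compensated case]\label{A2}
The coefficients are bounded. There are bounded $\cF^W$-predictable processes $\kappa(i),\beta(i),\eta(i)$ with $d\kappa(i)=\beta(i)dt+\eta(i)'dW$ such that
\begin{align*}
\tilde L(t,i,x,u):={}&L(t,i,x,u)+\Big(\beta(i)+\sum_jq_{ij}\kappa(j)\Big)x^2\\
&+\kappa(i)\big(2x(Ax+B'u)+|Cx+Du|^2\big)+2x(Cx+Du)'\eta(i)
\end{align*}
satisfies $\tilde L\ge\delta(x^2+|u|^2)$ for all $x\in\R$ and $u\in\Gamma$.
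\end{assumption}

Under Assumption \ref{A1}, we put $\kappa=\beta=0$, $\eta=0$ and $\tilde L=L$, and call a control \emph{admissible} if its cost is finite. Under Assumption \ref{A2}, a control is \emph{admissible} if $X\in L^2_\cF$. If both assumptions hold, either may be chosen, together with its admissible set. The stochastic LQ problem is
\begin{equation}\label{LQ}
\mbox{minimize }J(x,i_0,u)\mbox{ over all admissible controls }u.
\end{equation}
Its value is denoted by $V(x,i_0)$. The problem is \emph{solvable} at $(x,i_0)$ if some admissible control attains the value. We do not assume that an admissible control exists.

\begin{remark}\label{cases}\rm
For bounded coefficients, Assumption \ref{A2} holds with a constant $\kappa$, and a possibly smaller $\delta$, in the following situations.

(i) Let $Q\ge\delta$, $R\ge0$ and $R+D'D\ge\delta I$. This contains the singular case of \cite{HSX}. Take $\kappa=\varepsilon\in(0,1]$ small, and note that
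$\tilde L\ge\delta x^2+\varepsilon\delta|u|^2-\varepsilon K(x^2+|x||u|)$.
Here admissibility just means finite cost.

(ii) Let Assumption \ref{A1} and \eqref{diss} hold. This contains the standard case of \cite{HSX}. Take $\kappa=-\varepsilon$ with $\varepsilon>0$ small, and note that
$\tilde L\ge\delta|u|^2+\varepsilon\rho x^2-\varepsilon K(|x||u|+|u|^2)$.

(iii) The control weight can be negative. For $m=n=1$, $A=C=0$, $B=D=1$, $Q=5$, $R=-1$ and $\kappa=2$, we get $\tilde L=x^2+(2x+u)^2$.
\end{remark}

The next lemma lets us treat the two cases together. Put $\tilde J(u)=\E\int_0^\infty\tilde L(t,\alpha_t,X,u)\,dt$.

\begin{lemma}\label{reduce}
Under Assumption \ref{A1} or \ref{A2}, a control $u$ is admissible if and only if $\tilde J(u)<\infty$. In that case $J(x,i_0,u)=\kappa(0,i_0)x^2+\tilde J(u)$.
\end{lemma}
\pf
Only Assumption \ref{A2} needs an argument. The first claim follows from $\delta(x^2+|u|^2)\le\tilde L\le K(x^2+|u|^2)$. It\^o's formula gives
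\[
\E[\kappa(T,\alpha_T)X(T)^2]=\kappa(0,i_0)x^2+\E\int_0^T(\tilde L-L)\,dt.
\]
If $X\in L^2_\cF$, the left side tends to zero along some sequence $T\to\infty$. This proves the second claim.
\eof

\section{The extended stochastic Riccati equations}
Let $\Gamma_1=\Gamma$ and $\Gamma_2=-\Gamma$. For $\nu=1,2$, $P\ge\kappa(t,i)$ and $\Lambda\in\R^n$, put
\[
H_\nu(t,P,\Lambda,i)=\inf_{v\in\Gamma_\nu}\big[v'(R+PD'D)v+2v'(PB+PD'C+D'\Lambda)\big].
\]
The ESREs are the two systems, $\nu=1,2$,
\begin{equation}\label{ESRE}
\begin{cases}
dP(i)=-\Big[(2A+C'C)P(i)+2C'\Lambda(i)+Q+H_\nu(P(i),\Lambda(i),i)\\
\qquad\qquad\qquad+\sum_jq_{ij}P(j)\Big]dt+\Lambda(i)'dW,\\
P(i)\ge\kappa(i),\quad i\in\cM.
\end{cases}
\end{equation}
The differential equations are those of \cite{HSX}. The inequality $P\ge\kappa$ implies $v'(R+PD'D)v\ge\delta|v|^2$ on $\Gamma_\nu$.

\begin{definition}\label{def}
A generalized solution of \eqref{ESRE} is a family $(P(i),\Lambda(i))_{i\in\cM}$ of $\cF^W$-predictable processes with the following properties.
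\begin{enumerate}
\item[(i)] $P(i)\ge\kappa(i)$, and the paths of $P(i)$ are right-continuous in $(-\infty,+\infty]$.
\item[(ii)] For $i\in\cM$, $s\ge0$ and an integer $k\ge1$, let
\[
\tau_k^{s,i}=\inf\{t\ge s:P(t,i)-\kappa(t,i)\ge k\}\wedge(s+k).
\]
Then, almost surely on $\{P(s,i)<\infty\}$,
\[
\int_s^{\tau_k^{s,i}}\Big(|\Lambda(i)|^2+\sum_{j\ne i}q_{ij}|P(j)|\Big)dt<\infty,
\]
and the $i$th equation holds in integrated form on the closed interval $[s,\tau_k^{s,i}]$.
\end{enumerate}
It is minimal if $P(i)\le\bar P(i)$ for all $i$ and every generalized solution $(\bar P,\bar\Lambda)$.
\end{definition}

Thus a component that is finite at time $s$ is continuous, and solves its equation, until it explodes. The generalized solutions with locally bounded paths are exactly the solutions on $[0,\infty)$ in the usual sense.

Replacing $(X,u,\Gamma)$ by $(-X,-u,-\Gamma)$ preserves both assumptions and exchanges the two ESREs. \emph{All proofs are therefore written for $\nu=1$.}

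We shift the unknown by the compensator. Define
\begin{gather*}
a(v)=2A+2B'v+|C+Dv|^2,\qquad c(v)=\tilde L(t,i,1,v),\\
G(t,i,y,z,v)=c(v)+a(v)y+2(C+Dv)'z,\qquad h(t,i,y,z)=\inf_{v\in\Gamma}G(t,i,y,z,v).
\end{gather*}
Then $c(v)\ge\delta|v|^2$ on $\Gamma$. In terms of $(Y,Z)=(P-\kappa,\Lambda-\eta)$, system \eqref{ESRE} reads
\begin{equation}\label{Y}
dY(i)=-\Big[h(i,Y(i),Z(i))+\sum_jq_{ij}Y(j)\Big]dt+Z(i)'dW,\qquad Y(i)\ge0.
\end{equation}
The infima in $h(y,z)$ and in $H_1(y+\kappa,z+\eta)$ have the same minimizers. We use Definition \ref{def} for \eqref{Y} as well.

Let $h^r$ be the infimum of $G$ over $\{v\in\Gamma:|v|\le r\}$. On $[0,S_N]$ it is Lipschitz in $(y,z)\in\R\times\R^n$, and $h^r(0,0)\ge0$. For $y\ge0$ and $v\in\Gamma$ we have, on $[0,S_N]$,
\[
G(y,z,v)-G(y,z,0)\ge\delta|v|^2-K-K(y+|z|)|v|.
\]
Hence the infimum in $h$ is attained, and with a constant depending on $N$ but not on $r$,
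\begin{gather}
|v|\le K(1+y+|z|)\quad\mbox{for every minimizer }v,\label{vb}\\
-K(1+y^2+|z|^2)\le h(y,z)\le h^r(y,z)\le G(y,z,0)\le K(1+y+|z|).\label{hb}
\end{gather}
By \eqref{vb}, $h^r=h$ on any given bounded subset of $[0,\infty)\times\R^n$ once $r$ is large. In particular $h$ is continuous there. By the measurable maximum theorem, minimizers along predictable processes $(y,z)$ can be chosen predictable.

\section{Standard and compensated cases}
\subsection{Solvability of the extended stochastic Riccati equations}

\begin{theorem}\label{existence}
Under Assumption \ref{A1} or \ref{A2}, for $\nu=1,2$, system \eqref{ESRE} has a minimal generalized solution $(P_\nu(i),\Lambda_\nu(i))_{i\in\cM}$.
\end{theorem}

The proof rests on three lemmas. The first is Kobylanski's stability result \cite[Proposition 2.4]{Ko}, with an extra source term on which no bound is assumed. We include her argument in the form that we need.

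\begin{lemma}\label{stab}
Let $\tau\ge s$ be a bounded $\cF^W$-stopping time. For $p\ge1$, suppose that on $[s,\tau]$
\[
dY_p=-[f_p(t,Y_p,Z_p)+b_p]\,dt+Z_p'dW,\qquad0\le Y_p\le k,\qquad b_p\ge0.
\]
Suppose that $(Y_p)$ and $(b_p)$ are monotone sequences with limits $Y$ and $b$. Suppose also that, on $[0,k]\times\R^n$, $|f_p|\le K(1+|z|^2)$ and $f_p(t,\cdot)$ converges locally uniformly to a continuous function $f(t,\cdot)$. Then $\E\int_s^\tau b\,dt<\infty$, the sequence $Z_p$ has a limit $Z$ in $L^2(dt\otimes d\mathbb P)$ on $[s,\tau]$, and
\[
dY=-[f(t,Y,Z)+b]\,dt+Z'dW\quad\mbox{on }[s,\tau].
\]
\end{lemma}
\pf
Here $K$ is fixed, and all integrals are over $[s,\tau]$. The drift of the bounded process $1-e^{-4KY_p}$ is at most $4Ke^{-4KY_p}(K-b_p-K|Z_p|^2)$. Localization gives
\[
\sup_p\E\int(b_p+|Z_p|^2)\,dt<\infty.
\]
By monotonicity, $\bar b=\sup_pb_p$ is integrable. A subsequence of $(Z_p)$ has a weak limit $Z$.

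Let $\psi_1(y)=e^{16Ky}-1$ and $\psi(y)=\int_0^y\psi_1$. For $l>p$, the difference $Y_l-Y_p$ has a fixed sign, so we may apply It\^o's formula to $\psi(\Delta)$ with $\Delta=|Y_l-Y_p|$. Using
\[
|Z_p|^2+|Z_l|^2\le3|Z_l-Z_p|^2+5|Z_p-Z|^2+5|Z|^2,
\]
we obtain
\begin{align*}
&\E\int\big(8K+5K\psi_1(\Delta)\big)|Z_l-Z_p|^2dt\\
&\qquad\le\E\psi(\Delta(\tau))+\E\int\psi_1(\Delta)\big(2K+\bar b+5K|Z_p-Z|^2+5K|Z|^2\big)dt.
\end{align*}
Let $l\to\infty$ along the subsequence. Then $\Delta$ converges boundedly to $\Delta_p=|Y-Y_p|$. We use weak lower semicontinuity on the left and dominated convergence on the right. After cancellation,
\[
8K\,\E\int|Z_p-Z|^2dt\le\E\psi(\Delta_p(\tau))+\E\int\psi_1(\Delta_p)(2K+\bar b+5K|Z|^2)\,dt.
\]
The right side tends to zero as $p\to\infty$. By Vitali's theorem, the drifts then converge in $L^1$. So we can pass to the limit in the integrated equation, uniformly on $[s,\tau]$ in probability.
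\eof

\begin{lemma}\label{finite}
Under Assumption \ref{A1} or \ref{A2}, for each $N$ there is a solution $(Y_N,Z_N)$ of \eqref{Y} on $[0,S_N]$ such that $Y_N$ is bounded and continuous and $Y_N(S_N,i)=0$. Extended by zero after $S_N$, these solutions satisfy $0\le Y_N(i)\le Y_{N+1}(i)$.
\end{lemma}
\pf
For an integer $r\ge1$, let $(Y_N^r,Z_N^r)$ solve the Lipschitz system
\begin{equation}\label{Lip}
dY(i)=-\one_{\{t\le S_N\}}\Big[h^r(i,Y(i),Z(i))+\sum_jq_{ij}Y(j)\Big]dt+Z(i)'dW,\qquad Y(N,i)=0.
\end{equation}
The solution vanishes after $S_N$. The $i$th generator depends on $Z$ only through $Z(i)$, and it is nondecreasing in $Y(j)$ for $j\ne i$. For such Lipschitz systems, the solution lies above every square integrable subsolution and below every square integrable supersolution, when the terminal values are ordered accordingly; see \cite{HP} or \cite[Lemma 3.4]{HSX1}.

Now $0$ is a subsolution, and $e^{K(N-t)}-1$ is a supersolution by \eqref{hb}. So $0\le Y^r_N\le e^{KN}$, uniformly in $r$. Since $h^{r+1}\le h^r$, we have $Y_N^{r+1}\le Y_N^r$. The process $Y^r_{N+1}(\cdot\wedge S_N)$ solves the equation in \eqref{Lip} with a nonnegative terminal value, so $Y_N^r\le Y^r_{N+1}$. It remains to let $r\to\infty$ in each component, using Lemma \ref{stab} with $f_r=h^r+q_{ii}y$ and $b_r=\sum_{j\ne i}q_{ij}Y_N^r(j)$.
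\eof

The third lemma is a comparison principle. It will give both minimality and uniqueness.

\begin{lemma}\label{comp}
Let Assumption \ref{A1} or \ref{A2} hold. Let $(Y,Z)$ be a generalized solution of \eqref{Y}, and let $v(i)$ be a predictable minimizer of $G(i,Y(i),Z(i),\cdot)$ over $\Gamma$ on the set $\{Y(i)<\infty\}$. Let $U(i)$, $i\in\cM$, be bounded $\cF^W$-adapted It\^o processes on $[0,S_N]$ with
\[
dU(i)=-\mu(i)dt+\Xi(i)'dW,\qquad U(S_N,i)\le0.
\]
Suppose that
\begin{equation}\label{sub}
\mu(i)\le G(i,U(i),\Xi(i),v(i))+\sum_jq_{ij}U(j)\quad\mbox{a.e. on }\{Y(i)<\infty\}.
\end{equation}
Then $U(i)\le Y(i)$ on $[0,S_N]$ for all $i$.
\end{lemma}
\pf
Choose an integer $k\ge N$ with $|U|<k$, and put $\Theta(t,i)=(U(t,i)-Y(t,i))^+\one_{\{t\le S_N\}}$. Fix $s$ and $i$. Outside the event $\{s<S_N,\ Y(s,i)<k\}$ we have $\Theta(s,i)=0$, so we work on this event. Let $\tau=\tau_k^{s,i}\wedge S_N$, and write $\E_s=\E[\,\cdot\,|\cF^W_s]$.

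By \eqref{vb}, $v=v(i)$ is pathwise square integrable on $[s,\tau]$. Define an integrating factor on this interval, with the coefficients of regime $i$, by
\[
d\Phi=\Phi\big[(A+B'v+\tfrac12q_{ii})dt+(C+Dv)'dW\big],\qquad\Phi(s)=1.
\]
Then $d(\Phi^2)=\Phi^2[(a(v)+q_{ii})dt+2(C+Dv)'dW]$. Consequently
\[
\Phi^2Y(i)+\int_s^\cdot\Phi^2\Big(c(v)+\sum_{j\ne i}q_{ij}Y(j)\Big)dt
\]
is a nonnegative local martingale on $[s,\tau]$. Hence $\E_s\int_s^\tau|\Phi v|^2dt\le k/\delta$. Treating $\Phi v$ as an inhomogeneous term in the equation of $\Phi$, the usual estimate for linear SDEs with bounded coefficients gives
\begin{equation}\label{Phi}
\E_s\sup_{s\le t\le\tau}\Phi(t)^2\le K,
\end{equation}
where $K$ does not depend on $s$ or $i$.

By \eqref{sub} and It\^o's formula,
\[
\Phi^2(U(i)-Y(i))+\int_s^\cdot\Phi^2\sum_{j\ne i}q_{ij}\Theta(j)\,dt
\]
is a local submartingale on $[s,\tau]$. It is dominated by a multiple of $\sup\Phi^2$, so it is a submartingale. Either $\tau=S_N$ or $Y(\tau,i)=k$, and in both cases $U(\tau,i)\le Y(\tau,i)$. Therefore
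\[
\Theta(s,i)\le\E_s\int_s^\tau\Phi^2\sum_{j\ne i}q_{ij}\Theta(t,j)\,dt.
\]
Starting from $\Theta\le k$ and using \eqref{Phi}, induction on $p$ gives $\Theta(s,i)\le k(K(N-s))^p/p!$ a.s.\ for all $s\le N$ and all $i$, with $K$ independent of $p$. Thus $\Theta(s,i)=0$ a.s. Right-continuity completes the proof.
\eof

\noindent\textbf{Proof of Theorem \ref{existence}.}
Put $Y(t,i)=\lim_{N\to\infty}Y_N(t,i)\in[0,\infty]$. This process is predictable.

\emph{Step 1: right-continuity.} Fix $M$ and let $N\ge M$. By \eqref{hb} and the nonnegativity of $Y_N(j)$, the drift of $Y_N(i)$ on $[0,S_M]$ is at most $K(1+Y_N(i)^2+|Z_N(i)|^2)$, with $K$ independent of $N$. With this $K$, let $\varphi(y)=1-e^{-2Ky}$. The drift of $\varphi(Y_N(i))$ is then at most
\[
K_1:=\sup_{y\ge0}2K^2e^{-2Ky}(1+y^2)<\infty.
\]
So the processes
\[
\varphi(Y_N(t\wedge S_M,i))+K_1(M-t\wedge S_M),\qquad N\ge M,
\]
form an increasing sequence of bounded, nonnegative, continuous supermartingales. Meyer's theorem \cite[Theorem VI.18]{DM} states that the limit of an increasing sequence of nonnegative right-continuous supermartingales has right-continuous paths almost surely. The map $\varphi$ is a homeomorphism of $[0,\infty]$ onto $[0,1]$, and $S_M\uparrow\infty$. Hence $Y(i)$ is right-continuous.

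\emph{Step 2: the equation.} Fix $s,i,k,M$, and work on the $\cF^W_s$-event $\{s<S_M,\ Y(s,i)<k\}$. Let $\tau=\tau_k^{s,i}\wedge S_M$. On $[s,\tau)$ we have $Y_N(i)\le Y(i)<k$. Since $Y_N(i)$ is continuous, $Y_N(i)\le k$ on the closed interval $[s,\tau]$. So Lemma \ref{stab} applies for $N\ge M$, with $f_N=h+q_{ii}y$ and $b_N=\sum_{j\ne i}q_{ij}Y_N(j)$. It shows that on $[s,\tau]$ the term $\sum_{j\ne i}q_{ij}Y(j)$ is integrable, $Z_N(i)$ converges in $L^2$, and $Y(i)$ solves its equation with this limit.

We now define a single process $Z(i)$. For each path, right-continuity implies that all but countably many points of $\{t:Y(t,i)<k\}$ are interior points. Hence the countably many intervals $[s,\tau]$ above with rational $s$ cover $\{Y(i)<\infty\}$, up to a $dt\otimes d\mathbb P$-null set. A diagonal subsequence of $Z_N(i)$ therefore converges a.e.\ on $\{Y(i)<\infty\}$. Let $Z(i)$ be its limit where this exists, and zero elsewhere. For every real $s$, the $L^2$ limit found above equals $Z(i)$ a.e. Almost surely $S_M>s+k$ for large $M$, so Definition \ref{def}(ii) holds on $\{Y(s,i)<k\}$. On $\{k\le Y(s,i)<\infty\}$ it is trivial.

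\emph{Step 3: minimality.} Let $(\bar Y,\bar Z)$ be any generalized solution. Since $h\le G(\cdot,v)$ for every $v\in\Gamma$, the pair $(U,\Xi)=(Y_N,Z_N)$ satisfies \eqref{sub} with the minimizers associated with $(\bar Y,\bar Z)$. Lemma \ref{comp} gives $Y_N\le\bar Y$, and so $Y\le\bar Y$.
\eof

\subsection{Solution to problem \eqref{LQ}}

\begin{theorem}\label{optimal}
Let Assumption \ref{A1} or \ref{A2} hold, and let $(P_\nu,\Lambda_\nu)$, $\nu=1,2$, be the minimal generalized solutions of \eqref{ESRE}. Then, for all $(x,i_0)$,
\begin{equation}\label{value}
V(x,i_0)=P_1(0,i_0)(x^+)^2+P_2(0,i_0)(x^-)^2\in(-\infty,+\infty].
\end{equation}
For $x=0$ the only optimal control is zero. For $x\ne0$, let $\nu=1$ if $x>0$ and $\nu=2$ if $x<0$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] an admissible control exists at $(x,i_0)$;
\item[(b)] problem \eqref{LQ} is solvable at $(x,i_0)$;
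\item[(c)] $P_\nu(0,i_0)<\infty$.
\end{enumerate}
Suppose that they hold, and define the explosion time
\[
\zeta=\sup\Big\{t\ge0:\ \sup_{s\le t}P_\nu(s,\alpha_s)<\infty\Big\}\in(0,\infty].
\]
Then the optimal controls are exactly the feedback controls
\begin{equation}\label{feedback}
u(t)=v(t)X(t)\one_{\{t<\zeta\}},
\end{equation}
where $v$ is any $\cF$-predictable process that attains the infimum in $H_\nu(t,P_\nu(t,\alpha_t),\Lambda_\nu(t,\alpha_t),\alpha_t)$ for a.e.\ $t<\zeta$. Each optimal state has the strict sign of $x$ on $[0,\zeta)$ and vanishes on $[\zeta,\infty)$. Moreover, on $\{\zeta<\infty\}$, the state of every admissible control has a zero in $[0,\zeta]$.
\end{theorem}

If $\Gamma$ is convex and $R+\kappa D'D$ is positive definite, the minimizer is unique, and so is the optimal control.

For the proof, let $(Y,Z)$ be the minimal solution of \eqref{Y}. Write
\[
y(t)=Y(t,\alpha_t),\qquad z(t)=Z(t,\alpha_{t-}),\qquad\zeta_k=\inf\{t\ge0:y(t)\ge k\}\wedge k.
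\]
Then $\zeta_k\uparrow\zeta$. We first show that a switch of regime cannot take $y$ from a finite value to $+\infty$.

\begin{lemma}\label{ito}
Let Assumption \ref{A1} or \ref{A2} hold, and let $k>y(0)$. Then, almost surely, $y(\zeta_k)<\infty$, $\zeta_k<\zeta$ and $\int_0^{\zeta_k}|z|^2dt<\infty$. On $[0,\zeta_k]$,
\begin{equation}\label{dy}
dy=-h(t,\alpha_t,y,z)\,dt+z'dW+d\mathcal N,
\end{equation}
where $\mathcal N$ is a local martingale of finite variation.
\end{lemma}
\pf
Let $T_0=0$, and let $T_1<T_2<\cdots$ be the jump times of $\alpha$. Since $\alpha$ and $W$ are independent, we may condition on $\alpha$ and use Definition \ref{def} with $(s,i)=(T_p,\alpha_{T_p})$. If $T_p<\zeta_k$, then $Y(s,i)<k$ and $T_{p+1}\wedge\zeta_k\le\tau_k^{s,i}$. Summing over the finitely many such $p$, we get
\begin{equation}\label{intg}
\int_0^{\zeta_k}\Big(|z|^2+\sum_{j\ne\alpha_t}q_{\alpha_tj}Y(t,j)\Big)dt<\infty.
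\end{equation}
We also get $Y(t,\alpha_{t-})\le k$ on $(0,\zeta_k]$ and, on this interval,
\[
dy=-\Big[h(t,\alpha_t,y,z)+\sum_jq_{\alpha_tj}Y(t,j)\Big]dt+z'dW+\sum_j\big(Y(t,j)-Y(t,\alpha_{t-})\big)dN^j.
\]
Here $N^j$ counts the jumps of $\alpha$ into $j$, and its compensator is $\int q_{\alpha_tj}\one_{\{\alpha_t\ne j\}}dt$. The integrands in the last sum are predictable. By \eqref{intg} they are a.s.\ integrable against the compensators, and hence, by localization, against the $N^j$. So $y(\zeta_k)<\infty$, and compensating the last sum gives \eqref{dy}. Finally, $y$ is bounded on $[0,\zeta_k]$ and right-continuous, so $\zeta_k<\zeta$.
\eof

\noindent\textbf{Proof of Theorem \ref{optimal}.}
The case $x=0$ follows from Lemma \ref{reduce} and $\tilde L\ge\delta|u|^2$. By symmetry we may take $x>0$.

For a state $X$ driven by $u$, let $\tau_0$ be the first zero of $X$, and let $I(t)=\int_0^t\tilde L(s,\alpha_s,X,u)ds$. Before $\tau_0$ we have $u/X\in\Gamma$. If $y(0)<k$, then \eqref{dy} and the product rule give, on $[0,\tau_0\wedge\zeta_k]$,
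\begin{equation}\label{key}
yX^2+I=y(0)x^2+\int_0^\cdot X^2\big[G(y,z,u/X)-h(y,z)\big]dt+\mbox{a local martingale}.
\end{equation}
The integrand is nonnegative. Whether or not $y(0)$ is finite, the same formula holds for $(Y_N,Z_N)$ in place of $(Y,Z)$, on $[0,\tau_0\wedge S_N]$.

\emph{Step 1: the lower bound.} Let $u$ be admissible. The process $Y_N(t,\alpha_t)X(t)^2+I(t)$, stopped at $\tau_0\wedge S_N$, is a local submartingale. It is dominated by the integrable variable $K\sup_{t\le S_N}X(t)^2+I(\infty)$, so it is a submartingale. Its terminal value is $I(\tau_0\wedge S_N)\le I(\tau_0)$. Let $\tau\le\tau_0$ be a bounded stopping time. Optional sampling at $\tau\wedge S_N$, followed by $N\to\infty$, yields
\begin{equation}\label{dom}
y(\tau)X(\tau)^2+I(\tau)\le\E[I(\tau_0)\,|\,\cF_\tau].
\end{equation}
In particular,
\begin{equation}\label{lower}
y(0)x^2\le\E I(\tau_0)\le\tilde J(u),
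\end{equation}
so (a) implies (c).

On $\{\zeta<\infty\}$ we have $y(\zeta_k)\ge k$ for all $k>\zeta$. Apply \eqref{dom} with $\tau=\tau_0\wedge\zeta_k$. It shows that $kX(\zeta_k)^2$ stays bounded on $\{\zeta<\tau_0\}$, so $X(\zeta)=0$ on this event. By the definition of $\tau_0$, the event is null. This proves the last assertion of the theorem.

\emph{Step 2: the feedback is admissible and optimal.} Assume (c), and let $v$ be as in the theorem. By \eqref{vb} and Lemma \ref{ito}, $\int_0^{\zeta_k}|v|^2dt<\infty$ a.s. So the equation
\begin{equation}\label{closed}
dX=X\big[(A+B'v)dt+(C+Dv)'dW\big],\qquad X(0)=x,
\end{equation}
has a unique solution on $[0,\zeta)=\bigcup_k[0,\zeta_k]$, and this solution is positive. Define $u$ by \eqref{feedback}. The integrand in \eqref{key} vanishes, so $yX^2+I$ is a nonnegative local martingale on each $[0,\zeta_k]$. Hence
\begin{equation}\label{upper}
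\E[y(\zeta_k)X(\zeta_k)^2]+\E I(\zeta_k)\le y(0)x^2.
\end{equation}
Since $\tilde L\ge\delta|u|^2$, monotone convergence gives $u\in L^2_\cF$. Thus $X$ extends continuously to $[0,\infty)$ as the solution of \eqref{state} with this control.

By \eqref{upper} and Fatou's lemma, $\liminf_kkX(\zeta_k)^2<\infty$ on $\{\zeta<\infty\}$. So $X(\zeta)=0$ on that event. As $u$ vanishes after $\zeta$, so does $X$, and no further cost is incurred. Now \eqref{upper} gives $\tilde J(u)\le y(0)x^2$. By \eqref{lower} and Lemma \ref{reduce}, $u$ is admissible and optimal, with cost $(\kappa(0,i_0)+y(0))x^2=P_1(0,i_0)x^2$.

Thus (c) implies (b), and clearly (b) implies (a). Formula \eqref{value} follows, both sides being $+\infty$ when (c) fails.

\emph{Step 3: there are no other optimal controls.} Let $u$ be optimal, so that $\tilde J(u)=y(0)x^2$. Equality holds throughout \eqref{lower}, and so $u=0$ a.e.\ after $\tau_0$. Stop \eqref{key} along a localizing sequence and take expectations. By \eqref{dom}, the expectation of the left side is at most $y(0)x^2$. So the integrand in \eqref{key} vanishes a.e. This means that $v=u/X$ is a minimizer a.e.\ on $[0,\tau_0\wedge\zeta)$.

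By \eqref{vb}, $v$ is pathwise square integrable on $[0,\tau_0\wedge\zeta_k]$. On this interval $X$ solves \eqref{closed}, so $X(\tau_0\wedge\zeta_k)>0$. Hence $\tau_0>\zeta_k$ for all $k$. Together with Step 1, this gives $\tau_0=\zeta$. So $u$ has the form \eqref{feedback}.
\eof

\begin{remark}\label{recover}\rm
Suppose that the coefficients are bounded and \eqref{diss} holds. Then $h^r(y,0)\le c(0)-\rho y$ for $y\ge0$, so a large constant is a supersolution of \eqref{Lip} for all $r$ and $N$. Hence $P_1,P_2$ are bounded and $\zeta=\infty$. In view of Remark \ref{cases}, Theorems \ref{existence} and \ref{optimal} contain the existence and optimality results of \cite[Theorems 4.1, 4.5, 5.1 and 5.4]{HSX}.
\end{remark}

\begin{remark}\label{exexpl}\rm
Explosion does occur in solvable problems. Let $m=n=1$, $\Gamma=\R$ and $T=\inf\{t:W(t)=-1\}$. In every regime take
\[
A=C=D=0,\qquad Q=R=1,\qquad B(t)=\one_{\{t\le T\}}.
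\]
After $T$ the state is frozen and costs $X(T)^2$ per unit of time. So every admissible state satisfies $X(T)=0$. The function $\phi(\xi)=1+3/\sinh^2\xi$ solves $\frac12\phi_{\xi\xi}=\phi^2-1$ on $(0,\infty)$. Hence
\[
\bar P(t,i)=\phi(1+W(t))\ \mbox{ for }t<T,\qquad\bar P(t,i)=+\infty\ \mbox{ for }t\ge T,
\]
defines a generalized solution under Assumption \ref{A1}. By minimality $P_\nu\le\bar P$. Thus the problem is solvable for all $x$, and $\zeta\ge T$. An optimal state with $x\ne0$ does not vanish before $\zeta$, so $\zeta=T<\infty$ a.s. By minimality again, the ESREs have no nonnegative solution on $[0,\infty)$ in the usual sense.

The value can be computed. For $\varepsilon>0$, the process $P^\varepsilon=\phi(1+\varepsilon+W)$ is bounded on $[0,T]$. For any admissible $u$, the process $P^\varepsilon X^2+I$ has drift $(P^\varepsilon X+u)^2\ge0$ there. Since $X(T)=0$ and $\liminf_{t\to\infty}\E X(t)^2=0$, we get $J\ge\phi(1+\varepsilon)x^2$. Letting $\varepsilon\to0$ gives
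\[
V(x,i_0)=\Big(1+\frac3{\sinh^21}\Big)x^2.
\]
\end{remark}

\section{Uniqueness of the solutions}
Let $w:[0,\infty)\to[0,\infty)$ be a deterministic, measurable, locally bounded function such that
\begin{equation}\label{w}
\tilde L(t,i,x,u)\ge w(t)x^2\quad\mbox{for }x\in\R,\ u\in\Gamma.
\end{equation}
Under Assumption \ref{A2} one can take $w=\delta$. Under Assumption \ref{A1} one can take a deterministic lower bound of $Q$. The proof below uses only BSDE comparison. It involves neither the Markov chain nor the control problem.

\begin{theorem}\label{unique}
Let Assumption \ref{A1} or \ref{A2} hold, with coefficients bounded on every finite interval, and let $w$ satisfy \eqref{w}. Let $g:[0,\infty)\to[1,\infty)$ be deterministic, measurable and locally bounded, with
\begin{equation}\label{growth}
\int_0^\infty\frac{w(t)}{g(t)}\,dt=\infty.
\end{equation}
If a generalized solution of \eqref{ESRE} satisfies $P(t,i)\le Kg(t)$ for all $t$ and $i$, with some constant $K$, then it is the minimal solution. In particular, each ESRE has at most one such solution.
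\end{theorem}
\pf
Let $(\bar Y,\bar Z)$ be the corresponding solution of \eqref{Y}, and let $(Y,Z)$ be the minimal one, with minimizers $v(i)$. Multiplying $g$ by a constant, we may assume that $0\le Y\le\bar Y\le g$. Both pairs then solve \eqref{Y} in the usual sense. Fix $N$, and define on $[0,N]$
\[
\theta(t)=\int_t^N\frac{w(s)}{g(s)}\,ds,\qquad U=\theta\,(\bar Y-Y),\qquad\Xi=\theta\,(\bar Z-Z).
\]
Then $U$ is bounded, $U(N)=0$, and $dU(i)=-\mu(i)dt+\Xi(i)'dW$, where
\[
\mu(i)=\frac wg\big(\bar Y(i)-Y(i)\big)+\theta\big[h(\bar Y(i),\bar Z(i))-h(Y(i),Z(i))\big]+\sum_jq_{ij}U(j).
\]
The first term is at most $w$, and $w\le c(v(i))$ by \eqref{w}. Since $v(i)$ is a minimizer at $(Y(i),Z(i))$ and $G$ is affine in $(y,z)$, the second term is at most
\[
\theta\big[G(\bar Y(i),\bar Z(i),v(i))-G(Y(i),Z(i),v(i))\big]=G(U(i),\Xi(i),v(i))-c(v(i)).
\]
So \eqref{sub} holds, and Lemma \ref{comp} gives
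\[
\big(\bar Y(t,i)-Y(t,i)\big)\int_t^N\frac{w(s)}{g(s)}\,ds\le Y(t,i),\qquad t\le N.
\]
Letting $N\to\infty$ yields $\bar Y=Y$, and hence $\bar Z=Z$ a.e.
\eof

\begin{remark}\rm
Under Assumption \ref{A2} we may take $g=1$, so there is at most one bounded solution with $P\ge\kappa$. By Remark \ref{cases}(ii), this gives uniqueness of bounded nonnegative solutions in the standard case of \cite{HSX}. By Remark \ref{cases}(i), where $\kappa>0$ can be arbitrarily small, it gives uniqueness of bounded uniformly positive solutions in the singular case, even without \eqref{diss}.
\end{remark}

\begin{remark}\rm
Condition \eqref{growth} is sharp. Let $g\ge1$ be continuously differentiable with $\int_0^\infty w/g\,dt<\infty$. Take $B=C=D=0$, $Q=w$, $R=1$ and $2A=-\dot g/g$. Assumption \ref{A1} and \eqref{w} hold. For every constant $\xi\ge0$,
\[
P(t,i)=g(t)\Big(\xi+\int_t^\infty\frac{w(s)}{g(s)}\,ds\Big),\qquad\Lambda=0,
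\]
is a nonnegative solution bounded by a multiple of $g$. For example, with bounded coefficients and $w=1$, solutions of growth $O(t\log t)$ are unique, while solutions of growth $O(t^{1+\varepsilon})$ need not be.
\end{remark}

\begin{remark}\label{exsing}\rm
In the singular case, the lower bound $P\ge\kappa>0$ cannot be weakened to $P>0$. Take $m=n=1$, $\Gamma=\R$ and, in every regime, $A=-\frac12$, $B=C=R=0$, $D=Q=1$. All hypotheses of the singular case of \cite{HSX} hold. For solutions that do not depend on the regime, the equation is
\[
dP=\Big(P-1+\frac{\Lambda^2}P\Big)dt+\Lambda\,dW,\qquad P>0.
\]
One solution is $(1,0)$. To find another, let $d\chi=\chi(\chi-1)(dt-dW)$ with $\chi(0)=2$. The coefficients are locally Lipschitz and vanish at $1$, so $\chi>1$. The positive process $\log\chi$ has drift $(\chi-1)-\frac12(\chi-1)^2\le\frac12$, so $\chi$ does not explode. By It\^o's formula, $P=1/\chi$ and $\Lambda=1-P$ solve the equation, and both take values in $(0,1)$.

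So bounded positive solutions are not unique. The uniqueness statement \cite[Theorem 5.5]{HSX} should be read for uniformly positive solutions, which is the class used in the verification theorem there.
\end{remark}

\section{Tracking a given wealth level}
We revisit the model of \cite[Section 6]{HSX}. A $\Gamma$-valued portfolio $\pi$ generates the wealth
\[
d\mathcal X=(r\mathcal X+\pi'b)\,dt+\pi'\sigma\,dW,\qquad\mathcal X(0)=x.
\]
The interest rate $r$, the excess return $b$, the volatility $\sigma$ and the discount rate $\rho$ are $\cF^W$-predictable in each regime, and are evaluated at $(t,\alpha_t)$. Given a target $d>x$ and a constant $\lambda\ge0$, put
\[
X(t)=e^{-\int_0^t\rho\,ds}\Big(\mathcal X(t)-de^{\int_0^tr\,ds}\Big),\qquad u(t)=e^{-\int_0^t\rho\,ds}\pi(t).
\]
The investor minimizes $\E\int_0^\infty(X^2+\lambda|u|^2)\,dt$ over the portfolios with $u\in L^2_\cF$. This is problem \eqref{LQ} with initial state $x-d<0$ and
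\[
A=r-\rho,\quad B=b,\quad C=0,\quad D=\sigma',\quad Q=1,\quad R=\lambda I.
\]
In \cite{HSX} the coefficients are bounded and $\rho-r$ is uniformly positive. The next result needs no relation between $\rho$ and $r$.

\begin{theorem}
Suppose that either $\lambda>0$ and $r,b,\sigma,\rho$ are locally bounded, or $\lambda=0$, these processes are bounded and $\sigma\sigma'\ge\delta I$. Then the optimal cost is $P_2(0,i_0)(x-d)^2$. If it is finite, it is attained, and the optimal portfolios are exactly
\[
\pi(t)=v(t)\Big(\mathcal X(t)-de^{\int_0^tr\,ds}\Big)\one_{\{t<\zeta\}},
\]
with $v$ and $\zeta$ as in Theorem \ref{optimal} for $\nu=2$. If moreover $\lambda=0$ and the coefficients are deterministic functions of $(t,i)$, then
\[
P_2(0,i_0)=\E\int_0^\infty e^{-\int_0^t\gamma(s,\alpha_s)ds}dt,\qquad\gamma=2(\rho-r)+\sup_{v\in\Gamma}\big(2b'v-|\sigma'v|^2\big).
\]
\end{theorem}
\pf
Assumption \ref{A1} holds if $\lambda>0$. If $\lambda=0$, Assumption \ref{A2} holds with a small constant $\kappa>0$, by Remark \ref{cases}(i). So Theorem \ref{optimal} gives all claims but the last.

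For the last claim, the solutions of \eqref{Lip} are deterministic, and hence $Z_N=0$. Thus $p_N=Y_N+\kappa$, constructed for the cone $-\Gamma$, solves
\[
\dot p_N(i)=\gamma(i)p_N(i)-1-\sum_jq_{ij}p_N(j),\qquad p_N(N,i)=\kappa.
\]
Let $F(t)=\E e^{-\int_0^t\gamma(s,\alpha_s)ds}$. The Feynman--Kac formula gives $p_N(0,i_0)=\int_0^NF\,dt+\kappa F(N)$. Since $\gamma$ is bounded, $F(N)\le K\int_{N-1}^NF\,dt$. Hence $p_N(0,i_0)\to\int_0^\infty F\,dt$, whether this integral is finite or not.
\eof

\begin{remark}\rm
For one stock, constant coefficients, $\lambda=0$ and $\Gamma=[0,\infty)$, an optimal portfolio exists if and only if $2(\rho-r)+(b^+)^2/\sigma^2>0$. In particular, the undiscounted problem is solvable when $(b^+)^2/\sigma^2>2r$.
\end{remark}

\section{Concluding remarks}
Under Assumption \ref{A1} or \ref{A2}, the constrained LQ problem with scalar state is solvable wherever it has an admissible control. The minimal generalized solutions of the ESREs give the value and all optimal controls. Their explosion time is a deadline by which every admissible state must have reached zero, and the optimal states reach zero exactly then.

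Some questions are left open. Our argument uses a scalar state in an essential way; for a vector state, the value may become infinite in some directions only. We have not treated indefinite weights that admit no compensator. Finally, Theorem \ref{unique} does not cover coefficients that are only locally bounded, or solutions that explode. In those cases the relevant solution is identified by minimality.

\end{document}
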